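\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{{\mathbb Z}}

\title[A Short Proof for Character Gabor Sums]{A Short Proof of Lin's Estimate for Sums of Character Gabor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lin obtained a power saving for certain three dimensional character sums by bounding a correlation of two Dirichlet kernels modulo a prime. We prove that bound in a few lines, using the triangle inequality and a harmonic sum. The proof gives a better exponent and needs no assumption on the lengths of the kernels. A separate argument shows that, under Lin's hypotheses, the new bound is the exact order of the correlation.
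\end{abstract}

\maketitle

\section{Introduction and Motivation}

Let $p$ be an odd prime, let $\chi$ be a non-principal character modulo $p$, and put $e_p(t)=e^{2\pi\imath t/p}$. For two nonempty sets $M_1,M_2\subset\ZZ/p\ZZ$ of consecutive residues, Lin \cite{Lin} studied the sum
\[
T(n)=\sum_{k\in\ZZ/p\ZZ}\sum_{m_1\in M_1}\sum_{m_2\in M_2}
\chi[k+m_1-m_2]\,\chi[k]\,e_p\big((k-m_2)n\big)
\]
through its majorant
\[
S(n)=\sum_{\substack{s\in\ZZ/p\ZZ\\ s\neq0,-n}}
\bigg|\frac{\sin(\pi|M_1|s/p)}{\sin(\pi s/p)}\bigg|\,
\bigg|\frac{\sin(\pi|M_2|(s+n)/p)}{\sin(\pi(s+n)/p)}\bigg|.
\]
Write $A\sim B$ when $A/B$ stays between two positive constants as $p\to\infty$. Fix $0\leq\sigma<\delta<1/2$. The main theorem of that paper \cite[Theorem 2.1]{Lin} assumes
\begin{equation}\label{hyp}
\begin{gathered}
n\sim p^{1/2+\delta},\qquad |M_1|\sim p^{1/2-\sigma},\qquad |M_1|,|M_2|\leq\sqrt p,\\
|M_1|\text{ and }|M_2|/|M_1|\text{ are even integers},
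\end{gathered}
\end{equation}
and concludes that
\begin{equation}\label{lin}
S(n)=O(p^{3/2-\alpha}),\qquad \alpha=\sigma+(\delta-\sigma)/2.
\end{equation}

The proof in \cite{Lin}, the only earlier one we know of, replaces the four sines by piecewise linear functions. It then follows the cancellation between the pieces on two scales and estimates several families of error terms. We show that none of this is needed: both numerators can be replaced by $1$. The saving comes from the denominators, because $s$ and $s+n$ cannot both be close to a multiple of $p$.

\subsection{Compressive Sensing and Gabor Systems}

When $\chi$ is the Legendre symbol, the vectors $u_{m,j}[k]=p^{-1/2}\chi[k+m]e_p(kj)$ form a Gabor system, and
\[
\Big\langle\sum_{m_1\in M_1}u_{m_1,n_1},\sum_{m_2\in M_2}u_{m_2,n_2}\Big\rangle=\frac{T(n_1-n_2)}{p}.
\]
Inner products of sums of columns are the subject of the flat restricted isometry property. Bourgain et al.\ \cite{BDFKK} used this property to construct explicit restricted isometries whose order exceeds the square root of the number $m$ of rows. A recent preprint of K\"ummerle and Mixon \cite{KM} announces order $m^{2/3-o(1)}$. Like \cite{Lin}, the present note treats only consecutive translates, so it does not establish a restricted isometry property for the Gabor system.

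\subsection{Character Sum and Convolution Estimates}

For $n\neq0$, Weil's bound \cite{Weil} applied to the sum over $k$ gives $|T(n)|\leq2\sqrt p\,|M_1||M_2|$. This has order $p^{3/2}$ when both lengths are near $\sqrt p$, and it is the benchmark for \eqref{lin}. We do not use it.

Our ingredients are all classical. Bounding a Dirichlet kernel by the reciprocal of its denominator and then summing a harmonic series is the usual route to the P\'olya--Vinogradov inequality \cite[Chapter 23]{Dav}. The sum that remains in our case is a cyclic version of the standard convolution estimate
\[
\sum_{s\in\ZZ}\frac{1}{(1+|s|)(1+|s+n|)}=O\bigg(\frac{\log(2+|n|)}{1+|n|}\bigg);
\]
see, for example, \cite[Lemma 3.3(a)]{ET}. Lin also sums $1/(s(s+n))$ by partial fractions, to bound two correction terms by $O(p^{3/2-\delta}\log p)$ \cite[Proposition 3.1(b)]{Lin}. Our observation is that an estimate of this kind controls the whole of $S(n)$. The proof in Section \ref{sec:proof} is complete as it stands and quotes none of these results.

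\section{Main Results}

For $t\in\ZZ/p\ZZ$, let $d(t)=\min_{l\in\ZZ}|t-lp|$ be the distance from $t$ to the nearest multiple of $p$.

\begin{theorem}\label{main}
For every odd prime $p$, every nonzero $n\in\ZZ/p\ZZ$, and all lengths $|M_1|,|M_2|$,
\begin{equation}\label{bound}
S(n)\leq\frac{p^2\log p}{d(n)}.
\end{equation}
In particular, if $0\leq\sigma<\delta<1/2$ are fixed and $n\sim p^{1/2+\delta}$, then
\[
S(n)=O(p^{3/2-\delta}\log p)=o(p^{3/2-\alpha}),\qquad\alpha=\sigma+(\delta-\sigma)/2.
\]
\end{theorem}

Thus \eqref{lin} holds, and only the first condition in \eqref{hyp} is needed. The next two statements sharpen \cite[Corollaries 2.2 and 2.3]{Lin} in the same way.

\begin{corollary}\label{triple}
For $n\neq0$, we have $|T(n)|\leq p^2\log p/d(n)$.
\end{corollary}

\begin{corollary}\label{double}
For $n\neq0$ and every $k\in\ZZ/p\ZZ$,
\[
\bigg|\sum_{m_1\in M_1}\sum_{m_2\in M_2}\chi[k+m_1-m_2]\,e_p(m_2n)\bigg|
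\leq\frac{p^{3/2}(\log p+1/2)}{d(n)}.
\]
\end{corollary}

\begin{proof}[Proof of Corollaries \ref{triple} and \ref{double}]
We follow the reduction in \cite{Lin}. The Gauss sum $\tau(\chi)=\sum_k\chi[k]e_p(k)$ has modulus $\sqrt p$, and
\begin{equation}\label{gauss}
\sum_k\chi[k]e_p(kt)=\tau(\chi)\bar\chi[t]\qquad\text{for all }t\in\ZZ/p\ZZ;
\end{equation}
see \cite[Chapter 9]{Dav}. Put $F_j(t)=\sum_{m\in M_j}e_p(mt)$. For $t\neq0$, this geometric sum has modulus $|\sin(\pi|M_j|t/p)/\sin(\pi t/p)|$.

Expand $\chi[k+m_1-m_2]$ using \eqref{gauss} for $\bar\chi$, and then sum over $k$ using \eqref{gauss} for $\chi$. The result is
\[
T(n)=\frac{\tau(\chi)}{\tau(\bar\chi)}\sum_{s\neq0,-n}\bar\chi[s]\,\bar\chi[s+n]\,F_1(s)\overline{F_2(s+n)}.
\]
Hence $|T(n)|\leq S(n)$, and \eqref{bound} gives Corollary \ref{triple}.

The same expansion turns the sum in Corollary \ref{double} into
\[
\frac{1}{\tau(\bar\chi)}\sum_{s\neq0}\bar\chi[s]\,e_p(ks)\,F_1(s)\overline{F_2(s-n)}.
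\]
Separating the term $s=n$, we bound its modulus by
\[
p^{-1/2}\big(S(-n)+|F_1(n)||M_2|\big).
\]
Now apply \eqref{bound}, together with $|M_2|\leq p$ and $|F_1(n)|\leq|\sin(\pi n/p)|^{-1}\leq p/(2d(n))$.
\end{proof}

The following lower bound shows how little is lost by discarding the numerators. It plays no part in the proof of Theorem \ref{main}.

\begin{proposition}\label{lower}
If $2|M_1|\leq|M_2|\leq p/4$ and $1\leq n<p/2$, then
\[
S(n)\geq\frac{p^2}{8\pi^2n}\bigg(\log\frac{n|M_1|}{p}-3\bigg).
\]
\end{proposition}

\begin{remark}
Under \eqref{hyp}, Proposition \ref{lower} applies for all large $p$, and $n|M_1|/p\sim p^{\delta-\sigma}$. Together with Theorem \ref{main}, it gives
\[
S(n)\sim p^{3/2-\delta}\log p
\]
throughout the range of Lin's theorem. A bound of smaller order for $T(n)$ in this range therefore cannot come from the inequality $|T(n)|\leq S(n)$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

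Concavity of the sine on $[0,\pi/2]$ gives
\begin{equation}\label{sine}
|\sin(\pi t/p)|\geq 2d(t)/p,
\end{equation}
and the triangle inequality gives $d(n)\leq d(s)+d(s+n)$. Bound both numerators in $S(n)$ by $1$ and apply these two facts in turn:
\begin{align*}
S(n)&\leq\frac{p^2}{4}\sum_{s\neq0,-n}\frac{1}{d(s)\,d(s+n)}\\
&\leq\frac{p^2}{4d(n)}\sum_{s\neq0,-n}\bigg(\frac1{d(s)}+\frac1{d(s+n)}\bigg)
\leq\frac{p^2}{d(n)}\sum_{j=1}^{(p-1)/2}\frac1j.
\end{align*}
The last step holds because $d$ takes each of the values $1,\dots,(p-1)/2$ exactly twice. Since $1/x$ is convex, the harmonic sum is at most $\int_{1/2}^{p/2}dx/x=\log p$. This proves \eqref{bound}.

If $n\sim p^{1/2+\delta}$ with $\delta<1/2$, then $d(n)=n$ for large $p$, so $S(n)=O(p^{3/2-\delta}\log p)$. This is $o(p^{3/2-\alpha})$ because $\delta-\alpha=(\delta-\sigma)/2>0$. \qed

\section{Proof of Proposition \ref{lower}}

Write $a=|M_1|$, $b=|M_2|$ and $L=\lceil p/a\rceil$. We may assume $na/p>e^3$, since otherwise the asserted lower bound is not positive. Then $L\leq2p/a\leq n$.

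Keep only the terms of $S(n)$ with $L\leq s\leq n$. For these, $0<s<s+n\leq2n<p$, and the product of the two denominators is at most $2\pi^2ns/p^2$. In each numerator use $|\sin z|\geq\sin^2z=(1-\cos2z)/2$. With $x_s=2\pi as/p$ and $y_s=2\pi b(s+n)/p$, we obtain
\begin{equation}\label{low}
S(n)\geq\frac{p^2}{8\pi^2n}\sum_{s=L}^{n}\frac{(1-\cos x_s)(1-\cos y_s)}{s}.
\end{equation}
The numerator of the summand equals
\[
1-\cos x_s-\cos y_s+\tfrac12\cos(y_s+x_s)+\tfrac12\cos(y_s-x_s).
\]
Each of the four cosines has the form $\cos(2\pi hs/p+\theta)$, where $\theta$ does not depend on $s$ and
\[
h\in\{a,\,b,\,b+a,\,b-a\}\subset[a,p/2].
\]
By the geometric series and \eqref{sine}, its sum over any interval of integers has modulus at most $1/\sin(\pi h/p)\leq p/(2a)$. Summation by parts then gives
\[
\bigg|\sum_{s=L}^n\frac{\cos(2\pi hs/p+\theta)}{s}\bigg|\leq\frac{p}{2aL}\leq\frac12.
\]
The absolute values of the four coefficients add up to $3$. Hence the sum in \eqref{low} is at least
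\[
\sum_{s=L}^n\frac1s-\frac32\geq\log\frac nL-\frac32\geq\log\frac{na}{p}-\log2-\frac32\geq\log\frac{na}{p}-3,
\]
as required. \qed

\begin{thebibliography}{9}

\bibitem{BDFKK}
Jean Bourgain, Stephen Dilworth, Kevin Ford, Sergei Konyagin, and Denka Kutzarova, \emph{Explicit constructions of RIP matrices and related problems}, Duke Mathematical Journal \textbf{159} (2011), no.~1, 145--185.

\bibitem{Dav}
Harold Davenport, \emph{Multiplicative number theory}, third ed., Graduate Texts in Mathematics, vol.~74, Springer, 2000.

\bibitem{ET}
M.~Burak Erdo\u{g}an and Nikolaos Tzirakis, \emph{Smoothing and global attractors for the Zakharov system on the torus}, Analysis \& PDE \textbf{6} (2013), no.~3, 723--750. Numbering as in arXiv:1202.5268.

\bibitem{KM}
Christian K\"ummerle and Dustin~G. Mixon, \emph{Explicit restricted isometries with $k=m^{2/3-o(1)}$}, preprint (2026), arXiv:2611.14475.

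\bibitem{Lin}
Kung-Ching Lin, \emph{Three dimensional sums of character Gabor systems}, preprint (2019), arXiv:1909.11561.

\bibitem{Weil}
Andr\'e Weil, \emph{On some exponential sums}, Proceedings of the National Academy of Sciences \textbf{34} (1948), no.~5, 204--207.

\end{thebibliography}

\end{document}
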